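# Approximate Semidefinite Formulations of Stable Set: Nearly Matching Size Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The universal stable set problem asks for one relaxation of the correlation polytope that estimates the stability number of every graph on at most $n$ vertices. Braun, Fiorini, Pokutta and Steurer ruled out polynomial-size linear programs with ratio $n^{1/3-\varepsilon}$. Later work gave the optimal bound $2^{\Omega(n/\rho)}$ for linear programs with ratio $\rho$, using instances that are easy for semidefinite programs.

We bound the minimum size $r$ of a *semidefinite* program with ratio $\rho$. For every $\rho$ between an absolute constant and $n$,

$$\frac n\rho\,2^{-O(\sqrt{\log\rho\,\log\log\rho})}\;\le\;\log r\;\le\;\frac n\rho\,2^{-\Omega(\sqrt{\log\rho})}+O(\log^2\rho).$$

Thus every polynomial-size semidefinite program has ratio at least $n/2^{O(\sqrt{\log n\log\log n})}$, and yet the exponent $n/\rho$ of linear programming can be beaten. The lower bound rests on a factorization lemma for averages of positive semidefinite matrices that preserves planted solutions exactly. It also yields graphs whose stable set polytopes have no polynomial-size semidefinite $n^{1/2-\varepsilon}$-approximation, for each fixed $\varepsilon>0$.

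## 1 Introduction

### 1.1 Context

Let $\mathbb S^r_+$ be the cone of real positive semidefinite (psd) $r\times r$ matrices. A *semidefinite extended formulation of size $r$* represents a set $K$ as $\pi(\mathbb S^r_+\cap\mathcal L)$, where $\mathcal L$ is an affine subspace and $\pi$ is an affine map. It is *$\rho$-approximate* for polyhedra $0\in P\subseteq Q$ if $P\subseteq K\subseteq\rho Q$. We write $\mathrm{sxc}_\rho(P,Q)$ for the least possible size. Linear formulations are the case of diagonal matrices, and their least size is $\mathrm{xc}_\rho(P,Q)$. Throughout, $\log$ has base 2.

Let $\mathrm{COR}(n)=\mathrm{conv}\{bb^\intercal: b\in\{0,1\}^n\}$. For a graph $G$ with $\emptyset\ne V(G)\subseteq[n]$ and $x\in\mathbb R^{n\times n}$, put

$$f_G(x)=\sum_{u\in V(G)}x_{uu}-\sum_{uv\in E(G)}(x_{uv}+x_{vu}).$$

The maximum of $f_G$ over $\mathrm{COR}(n)$ is the stability number $\alpha(G)$. The *universal stable set problem* is the pair formed by $\mathrm{COR}(n)$ and

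$$Q_n=\{x: f_G(x)\le\alpha(G)\text{ for all such }G\}.$$

Up to complementing the graphs, this is the clique encoding of Braun et al. [2015]. The earlier manuscript [Braun et al., 2012] admits only graphs with $V(G)=[n]$. Our lower bound uses only those graphs, and our upper bound handles all of $Q_n$. Both therefore hold under either convention.

### 1.2 Previous Work

Braun et al. [2012, Theorems 6 and 7] derived the inapproximability factor $n^{1/3-\varepsilon}$ for linear programs from shifts of the unique disjointness matrix. The published version reaches $n^{1/2-\varepsilon}$ [Braun et al., 2015], and Braverman and Moitra [2013] reached $n^{1-\varepsilon}$. In the form given by Braun and Pokutta [2016], the result is

$$\mathrm{xc}_\rho(\mathrm{COR}(n),Q_n)\ge2^{\Omega(n/\rho)}.\tag{1}$$

The exponent is optimal, because one can split $[n]$ into $\lfloor\rho\rfloor$ blocks and treat each block exactly. The hard objectives in these papers come from complete graphs on subsets of $[n]$. A polynomial-size semidefinite program handles all of them exactly [Braun et al., 2012, Lemma 12].

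Lee et al. [2015] proved the first superpolynomial lower bounds for general semidefinite formulations of explicit polytopes. Bazzi et al. [2019] excluded polynomial-size semidefinite formulations with constant ratio for stable set, even when the formulation may depend on the graph. They also observed, following Feige and Jozeph [2014], that graph-dependent linear programs of linear size achieve ratio $O(\sqrt n)$.

More recently, Kothari and Lin [2026] obtained nearly exponential semidefinite lower bounds for constraint satisfaction, and OpenAI [2026] obtained exponential ones for matching. The closest work to ours is that of Pelleriti and Pokutta [2026]. They use bounded independence to prove a $2^{\Omega(n)}$ bound for stable set at every *fixed* ratio.

For the Lasserre hierarchy, Tulsiani [2009] proved an integrality gap of $n/2^{O(\sqrt{\log n\log\log n})}$. On the algorithmic side, Bansal et al. [2019] save a factor of roughly $\log\rho$ over the exponent $n/\rho$ in the running time of a $\rho$-approximation, when $\rho$ is not too large.

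### 1.3 Contribution

Write $\tau(\rho)=\sqrt{\log\rho\,\log\log\rho}$. Below, $C$ and $\rho_0$ are absolute constants.

- **A semidefinite lower bound** (Theorem 7). For $\rho_0\le\rho\le n$,
$$\log\mathrm{sxc}_\rho(\mathrm{COR}(n),Q_n)\ge\frac n\rho\,2^{-C\tau(\rho)}.$$
For fixed $0<\varepsilon<1$, ratio $n^{1-\varepsilon}$ therefore needs size $2^{n^{\varepsilon-o(1)}}$. A gap of the order found by Tulsiani holds for every polynomial-size semidefinite formulation.

- **A nearly matching upper bound** (Theorem 9). In the same range,
$$\log\mathrm{sxc}_\rho(\mathrm{COR}(n),Q_n)\le\frac n\rho\,2^{-\sqrt{\log\rho}/5}+9\log^2\rho.$$
So (1) is false for semidefinite programs, and the two bounds identify the correction. As $\rho\to\infty$ with $\rho\le n2^{-\sqrt{\log n}}$,
$$\log\mathrm{sxc}_\rho(\mathrm{COR}(n),Q_n)=\frac n\rho\,2^{-(\log\rho)^{1/2+o(1)}}.$$

- **Graph-dependent formulations** (Theorem 8). For $\rho_0\le\rho\le\sqrt n$, the same construction gives an $n$-vertex graph whose stable set polytope needs semidefinite size $r$ with $\log r\ge(n/\rho^2)2^{-C\tau(\rho)}$ at ratio $\rho$.

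The hard graphs come from the probabilistic method. A factor $\sqrt{\log\log\rho}$ remains between the exponents of the two correction terms.

### 1.4 Outline

Section 2 proves a lower bound on psd factorizations. Section 3 applies it to stable set. Section 4 proves the upper bound and can be read independently. Section 5 lists open questions.

## 2 Bounded Independence Without Noise

A *psd factorization of size $r\ge1$* of a matrix $M$ consists of matrices $A_x,B_w\in\mathbb S_+^r$ with $M_{xw}=\operatorname{tr}(A_xB_w)$.

Finite product spaces carry the uniform measure. A function of $m$ coordinates has *degree at most $d$* if it is a sum of functions of at most $d$ coordinates each. We write $F^{\le d}$ for the orthogonal projection of $F$ onto these functions, taken entrywise for matrix-valued $F$. We put $\|F\|_p=(\mathbb E\|F\|_{\mathrm F}^p)^{1/p}$, where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. A random string is *$D$-wise uniform* if every set of at most $D$ of its coordinates is jointly uniform.

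Fix a finite set $\Omega$ and an integer $q\ge1$, and let

$$\mathcal X=\Omega^q,\qquad\mathcal Y=[q]\times\Omega.$$

Each coordinate $x_i=(x_i^1,\dots,x_i^q)$ of $x\in\mathcal X^m$ is a list of $q$ symbols. Each coordinate $y_i=(j_i,\omega_i)$ of $y\in\mathcal Y^m$ prescribes one symbol of that list. For $F$ defined on $\mathcal X^m$, put

$$(TF)(y)=\mathbb E\big[F(x)\,\big|\,x_i^{j_i}=\omega_i\text{ for all }i\in[m]\big].$$

**Lemma 1.** *There is an absolute constant $C_0$ with the following property. Let $1\le d\le m$ and*

$$q\ge C_0\log(8mq|\Omega|/d).\tag{2}$$

*Let $w$ be a random element of a finite set, and let $y(w)\in\mathcal Y^m$ be $4d$-wise uniform. For every $w$, let $F_w:\mathcal X^m\to[-1,1]$ have degree at most $d$. Suppose that $\mathcal G\subseteq\mathcal X^m$ and $\delta>0$ satisfy*

$$\mathbb P[x\notin\mathcal G]\le(4em|\Omega|/d)^{-d},\qquad\mathbb E_w\,(TF_w)(y(w))\le-\delta.\tag{3}$$

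*If the matrix $(F_w(x))_{x\in\mathcal G,\,w}$ has a psd factorization of size $r$, then $r^2\ge\delta2^d/7$.*

Testing a factorization by evaluating a truncated kernel on a string of bounded independence is the method of Pelleriti and Pokutta [2026]. The idea of averaging a psd factor and then seeking a square root with a light Fourier tail appears in Kothari and Lin [2026], building on Lee et al. [2015]. So does the splitting of the average into a squared mean and a variance. See also OpenAI [2026].

The bounds of Kothari–Lin and Pelleriti–Pokutta apply noise to the planted solution, and they weaken as the noise rate tends to zero. This is costly here, because noise creates edges inside a planted stable set. The operator $T$ never changes a planted symbol. We control its square roots through the potential $\operatorname{tr}A^p$ with $p$ close to 1, which is why a logarithmic list length suffices.

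The proof of Lemma 1 takes three further lemmas.

### 2.1 One Coordinate

Fix $1<p<2$. For psd matrices $B,S$ and a random psd matrix $Z$, define

$$D(B,S)=\operatorname{tr}\big(B^p-S^p-pS^{p-1}(B-S)\big),$$

$$\operatorname{Ent}(Z)=\mathbb E\operatorname{tr}Z^p-\operatorname{tr}(\mathbb EZ)^p=\mathbb E\,D(Z,\mathbb EZ).$$

The next lemma is a form of the tensorization of matrix entropies due to Chen and Tropp [2014]. We include a proof.

**Lemma 2.** *Every $A:\Omega^q\to\mathbb S_+^r$ satisfies $\sum_{j=1}^q\operatorname{Ent}(\mathbb E[A\mid x^j])\le\operatorname{Ent}(A)$.*

*Proof.* We first check that $D$ is jointly convex. By continuity it suffices to consider positive definite arguments. Let $h(S,U)$ be the second derivative of $\operatorname{tr}S^p$ in a symmetric direction $U$. In an eigenbasis of $S$, with eigenvalues $s_a$,

$$h(S,U)=p(p-1)\sum_{a,b}U_{ab}^2\int_0^1(\theta s_a+(1-\theta)s_b)^{p-2}\,d\theta.$$

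We have $z^{p-2}=c_p\int_0^\infty\xi^{p-2}(z+\xi)^{-1}d\xi$ with $c_p>0$. Hence, regarding $U$ as a vector, $h$ is a positive mixture of the functions

$$\big\langle U,\;(\theta S\otimes I+(1-\theta)I\otimes S+\xi I)^{-1}U\big\rangle.$$

These are jointly convex, since $(M,u)\mapsto u^\intercal M^{-1}u$ is. Taylor's formula

$$D(B,S)=\int_0^1(1-\theta)\,h(S+\theta(B-S),B-S)\,d\theta$$

now shows that $D$ is jointly convex.

Put $A_j=\mathbb E[A\mid x^1,\dots,x^j]$. Telescoping gives $\operatorname{Ent}(A)=\sum_j\mathbb E\,D(A_j,A_{j-1})$. Conditionally on $x^j$, the pair $(A_j,A_{j-1})$ has mean $(\mathbb E[A\mid x^j],\mathbb EA)$. By Jensen's inequality, the $j$th summand is at least $\operatorname{Ent}(\mathbb E[A\mid x^j])$. □

Let $\chi_0=1,\chi_1,\dots,\chi_{|\mathcal Y|-1}$ be a real orthonormal basis of the functions on $\mathcal Y$. For $\lambda\ge1$, put

$$v(y)=\big(1,\lambda^{-1/2}\chi_1(y),\dots,\lambda^{-1/2}\chi_{|\mathcal Y|-1}(y)\big)^\intercal.$$

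**Lemma 3.** *Suppose $q\ge\lambda^2/(p-1)$. For every $r$ and every $A:\mathcal X\to\mathbb S^r_+$, there is $\Gamma\in\mathbb S_+^{r|\mathcal Y|}$ such that*

$$(v(y)\otimes I)^\intercal\,\Gamma\,(v(y)\otimes I)=(TA)(y)\quad\text{for all }y\in\mathcal Y,\qquad\operatorname{tr}\Gamma^p\le\mathbb E\operatorname{tr}A^p.$$

*Proof.* Let $B=TA$ and $S=\mathbb EB=\mathbb EA$. Expand the psd square root as $B(y)^{1/2}=\sum_i\chi_i(y)a_i$, with symmetric coefficients $a_i$. Put

$$R=\big[\,a_0\ \ \sqrt\lambda\,a_1\ \ \cdots\ \ \sqrt\lambda\,a_{|\mathcal Y|-1}\,\big],\qquad\Gamma=R^\intercal R.$$

Then $R(v(y)\otimes I)=B(y)^{1/2}$, which proves the identity.

Let $W=\sum_{i\ge1}a_i^2$. Orthonormality gives $S=a_0^2+W$, so $0\preceq W\preceq S$. The nonzero eigenvalues of $\Gamma$ are those of $RR^\intercal=S+(\lambda-1)W$. The map $M\mapsto M^{p-1}$ is operator monotone, so for $\theta\ge0$,

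$$\frac d{d\theta}\operatorname{tr}(S+\theta W)^p=p\operatorname{tr}\big(W(S+\theta W)^{p-1}\big)\le p(1+\theta)^{p-1}\operatorname{tr}(WS^{p-1}).$$

Integrating from $0$ to $\lambda-1$ and using $\lambda^p-1\le\lambda^2$ yields

$$\operatorname{tr}\Gamma^p\le\operatorname{tr}S^p+\lambda^2\operatorname{tr}(WS^{p-1}).\tag{4}$$

To bound the last term we use the scalar inequality

$$(p-1)s^{p-1}(\sqrt b-\sqrt s)^2\le b^p-s^p-ps^{p-1}(b-s)\qquad(b,s\ge0).\tag{5}$$

By homogeneity and continuity, it is enough to check this for $s=1$ and $b>0$. There it follows from $b^p\ge b+(p-1)b\ln b$ and $b\ln b\ge2b-2\sqrt b$.

Take orthonormal eigenbases $(e_k)$ of $B(y)$ and $(e'_l)$ of $S$. Apply (5) to each pair of eigenvalues and sum with weights $\langle e_k,e'_l\rangle^2$. The result is

$$(p-1)\operatorname{tr}\big(S^{p-1}(B(y)^{1/2}-S^{1/2})^2\big)\le D(B(y),S).$$

Moreover, $\mathbb E(B^{1/2}-S^{1/2})^2=W+(a_0-S^{1/2})^2\succeq W$. Averaging over $y$ and using Lemma 2, we get

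$$(p-1)\operatorname{tr}(WS^{p-1})\le\operatorname{Ent}(B)=\frac1q\sum_j\operatorname{Ent}(\mathbb E[A\mid x^j])\le\frac{\operatorname{Ent}(A)}q.$$

So (4) gives $\operatorname{tr}\Gamma^p\le\operatorname{tr}S^p+\operatorname{Ent}(A)=\mathbb E\operatorname{tr}A^p$. □

### 2.2 Many Coordinates

We need two facts about degree truncation. The first is the projection theorem of Bourgain [1980]; see O'Donnell [2014, Theorem 10.39]. There is an absolute constant $\beta\ge1$ such that every real function on every finite product probability space satisfies

$$\|F^{\le d}\|_6\le\beta^d\|F\|_6.\tag{6}$$

The same bound holds for matrix-valued $F$. Indeed, apply (6) to $\langle g,F\rangle$ for a standard Gaussian matrix $g$, and average the sixth powers. We now fix

$$\lambda=32\beta^6,\qquad C_0=\lambda^2.$$

The second fact is

$$T(F^{\le d})=(TF)^{\le d},\qquad\|TF-(TF)^{\le d}\|_2\le q^{-d/2}\|F\|_2.\tag{7}$$

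For $m=1$, the operator $T$ preserves constants and means. If $\mathbb EF=0$, the functions $\mathbb E[F\mid x^j]$ are projections of $F$ onto mutually orthogonal subspaces, so $\|TF\|_2^2\le\|F\|_2^2/q$. Taking tensor powers proves (7).

**Lemma 4.** *Assume $1\le d\le m$ and (2). Let $A:\mathcal X^m\to\mathbb S^r_+$ satisfy $\operatorname{tr}A(x)\le1$ for all $x$. Then there is $Z:\mathcal Y^m\to\mathbb S^r_+$ of degree at most $2d$ with*

$$\|Z-(TA)^{\le d}\|_2\le6r2^{-d}.$$

*Proof.* Let $\ell=\log(8m|\mathcal Y|/d)\ge3$ and $p=\ell/(\ell-1)$. By (2), $q\ge\lambda^2/(p-1)$.

Start with $\Gamma_0=A$. For each fixed $x_{i+1},\dots,x_m$, apply Lemma 3 to the function $x_i\mapsto\Gamma_{i-1}(x_i,\dots,x_m)$, and call the result $\Gamma_i(x_{i+1},\dots,x_m)$. The matrices grow in order, but $\mathbb E\operatorname{tr}\Gamma_i^p$ never increases. By linearity and induction, the constant psd matrix $\Gamma=\Gamma_m$ satisfies

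$$V(y)^\intercal\Gamma V(y)=(TA)(y),\qquad\operatorname{tr}\Gamma^p\le\mathbb E\operatorname{tr}A^p\le1,$$

where $V(y)=v(y_m)\otimes\cdots\otimes v(y_1)\otimes I_r$.

Put $a(y)=\Gamma^{1/2}V(y)$. Then $a^\intercal a=TA$, and so $\|a(y)\|_{\mathrm F}\le1$ for all $y$.

The diagonal $r\times r$ blocks of $\Gamma$ are indexed by strings in $\{0,\dots,|\mathcal Y|-1\}^m$. Let $\Pi_j$ project onto the blocks whose index has exactly $j$ nonzero entries. By Parseval's identity, the degree-$j$ part of $a$ has squared norm $\lambda^{-j}\operatorname{tr}(\Pi_j\Gamma)$. For $j>d$,

$$\operatorname{rank}\Pi_j\le r(em|\mathcal Y|/j)^j\le r2^{\ell j}.$$

Hölder's inequality for Schatten norms gives

$$\operatorname{tr}(\Pi_j\Gamma)\le(\operatorname{rank}\Pi_j)^{1/\ell}(\operatorname{tr}\Gamma^p)^{1/p}\le r2^j.$$

Let $b=a^{\le d}$ and $c=a-b$. Summing over $j>d$, and using (6) for the last bound, we obtain

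$$\|c\|_2^2\le r(2/\lambda)^d,\qquad\|c\|_2\le1,\qquad\|c\|_6\le2\beta^d.$$

The function $Z=b^\intercal b$ is psd-valued and has degree at most $2d$. We have $Z-TA=c^\intercal c-a^\intercal c-c^\intercal a$. Since $\|c\|_4\le\|c\|_2^{1/4}\|c\|_6^{3/4}$,

$$\|Z-TA\|_2\le\|c\|_4^2+2\|c\|_2\le5\beta^{3d/2}\|c\|_2^{1/2}\le5r^{1/4}2^{-d}.$$

Finally, (7) gives $\|TA-(TA)^{\le d}\|_2\le2^{-d}$. □

### 2.3 The Rank Bound

*Proof of Lemma 1.* Write $F_w(x)=\operatorname{tr}(A(x)B_w)$ for $x\in\mathcal G$. We first rescale the factors, in the spirit of Briët et al. [2015], so that

$$\operatorname{tr}A(x)\le1,\qquad\operatorname{tr}B_w\le r.\tag{8}$$

If all $A(x)$ vanish, take $B_w=0$. Otherwise compress all factors to the sum of the ranges of the $A(x)$, and choose $\bar A\in\mathrm{conv}\{A(x)\}$ of maximum determinant. After a congruence, with the inverse congruence applied to the $B_w$, we may assume $\bar A=I$. First-order optimality gives $\operatorname{tr}A(x)\le r$. Also $\operatorname{tr}B_w=\operatorname{tr}(\bar AB_w)\le1$. Dividing $A$ by $r$ and multiplying $B$ by $r$ gives (8).

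Set $A(x)=0$ for $x\notin\mathcal G$, and let $N_w=F_w\mathbf 1_{x\notin\mathcal G}$. Then $\operatorname{tr}(AB_w)=F_w-N_w$ on all of $\mathcal X^m$. Since $F_w$ has degree at most $d$, (7) gives

$$\operatorname{tr}\big((TA)^{\le d}(y)B_w\big)=(TF_w)(y)-\langle N_w,\varphi_y^{\le d}\rangle,\tag{9}$$

where $\varphi_y(x)=\prod_i\big(|\Omega|\,\mathbf 1[x_i^{j_i}=\omega_i]\big)$. Each factor of $\varphi_y$ has mean 1 and variance $|\Omega|-1$. Therefore

$$\|\varphi_y^{\le d}\|_2^2\le\sum_{j\le d}\binom mj|\Omega|^j\le(em|\Omega|/d)^d.$$

By (3) and Cauchy–Schwarz, the last term of (9) has absolute value at most $2^{-d}$.

Take $Z$ from Lemma 4. The function $\|Z-(TA)^{\le d}\|_{\mathrm F}^2$ has degree at most $4d$. Its expectation at $y(w)$ thus equals its expectation at a uniform point. Using $\|B_w\|_{\mathrm F}\le r$, we conclude that

$$0\le\mathbb E_w\operatorname{tr}\big(Z(y(w))B_w\big)\le-\delta+2^{-d}+6r^22^{-d}.$$

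This gives $\delta\le7r^22^{-d}$. □

## 3 Approximate Semidefinite Extended Formulations

### 3.1 The Basics

We use one direction of the factorization theorem; see Gouveia et al. [2013] and Braun et al. [2019].

**Lemma 5.** *Suppose $K$ has a semidefinite extended formulation of size $r$. Let $v_w\in K$ be points, and let $g_x$ be affine functions that are nonnegative on $K$. Then $(g_x(v_w))$ has a psd factorization of size $r+1$.*

*Proof.* Write $K=\pi(\mathbb S_+^r\cap\mathcal L)$. After passing to the smallest face of the cone that contains the feasible set, we may assume strict feasibility. Semidefinite duality gives $A_x\succeq0$ and $c_x\ge0$ with $g_x(\pi(Z))=\operatorname{tr}(A_xZ)+c_x$ on $\mathcal L$. Choose feasible preimages $Z_w$ of the points $v_w$. The factors are $A_x\oplus c_x$ and $Z_w\oplus1$, padded with zeros if necessary. □

### 3.2 The Hard Instances

We use expanding constraints whose satisfying assignments are cosets of a small code. Such systems underlie the hierarchy lower bounds of Tulsiani [2009] and Kothari et al. [2017]. Here each constraint accepts a list of $q$ cosets.

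Let $\rho$ be a sufficiently large integer, and let $d\ge2$ be any integer. Write $L=\log\rho$ and $\tau=\tau(\rho)$, and set

$$t=2\Big\lceil\sqrt{L/\log L}\Big\rceil,\qquad q=\lceil L^2\rceil,\qquad k=\big\lceil\log\big(11\rho q(4L)^t\big)\big\rceil,$$

$$N=d\,\big\lceil4ek\rho^{4/t}\big\rceil,\qquad s=2kN,\qquad m=2\rho s,\qquad\Omega=\mathbb F_2^k.$$

Both $t\log(4L)$ and $L/t$ are $O(\tau)$. Hence, with constants independent of $d$,

$$t\le L\le k\le2L,\qquad2^k\le\rho\,2^{O(\tau)},\qquad m/d\le\rho\,2^{O(\tau)}.\tag{10}$$

In particular, the right side of (2) is $O(L)$, so (2) holds for large $\rho$.

There is a linear code $\mathcal C\subseteq\Omega$ whose uniform element is $t$-wise uniform and whose size satisfies

$$|\mathcal C|\le(2k)^t\le(4L)^t.$$

To construct it, evaluate the polynomials of degree less than $t$ at $k$ distinct points of the field of order $2^{\lceil\log k\rceil}$. Then apply a fixed nonzero $\mathbb F_2$-linear functional to each value.

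Consider $kN$ binary variables, indexed by $[k]\times[N]$. A *scope* contains exactly one variable from each set $\{a\}\times[N]$. The restriction of an assignment $z$ to a scope $E$ is thus an element $z|_E\in\Omega$. Given scopes $E_1,\dots,E_m$ and $x\in\mathcal X^m$, define

$$\operatorname{val}_x(z)=\#\Big\{i\in[m]:z|_{E_i}\in\bigcup_{j\in[q]}(x_i^j+\mathcal C)\Big\},\qquad\mathcal G=\{x:\max_z\operatorname{val}_x(z)\le s\}.$$

Let $w=(z,j_1,c_1,\dots,j_m,c_m)$ consist of an assignment $z$, indices $j_i\in[q]$ and codewords $c_i\in\mathcal C$, all independent and uniform. Put

$$y_i(w)=(j_i,\;z|_{E_i}+c_i).$$

**Lemma 6.** *The scopes can be chosen so that $y(w)$ is $4d$-wise uniform. For every choice of scopes, $\mathbb P[x\notin\mathcal G]\le(4em|\Omega|/d)^{-d}$.*

*Proof.* Choose the scopes independently and uniformly. Call a nonempty set $I\subseteq[m]$ *crowded* if, for every $i\in I$, more than $t$ variables of $E_i$ occur in other scopes indexed by $I$.

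Fix $I$ of size $h\le4d$, and expose its $kh$ choices of variables in order. Given the past, each choice repeats an earlier variable with probability at most $h/N$. A variable with $a\ge2$ occurrences causes $a-1\ge a/2$ repetitions. So a crowded set has at least $th/2$ repetitions. The probability that some set of size $h$ is crowded is therefore at most

$$\binom mh\binom{kh}{th/2}\Big(\frac hN\Big)^{th/2}\le\Big[\frac{em}h\Big(\frac{ekh}N\Big)^{t/2}\Big]^h\le\Big[\frac{em}{4d}\,\rho^{-2}\Big]^h\le3^{-h}.$$

We used that the first bracket is nondecreasing in $h$, then the definition of $N$, and then (10). These probabilities sum to less than 1. Fix scopes with no crowded set of size at most $4d$.

Let $1\le|I|\le4d$. Choose $i\in I$ such that at most $t$ variables of $E_i$ are shared with the other scopes in $I$, and call its remaining variables private. Condition on all $c_{i'}$ with $i'\ne i$ and on all bits of $z$ except the private ones. This fixes $z|_{E_{i'}}+c_{i'}$ for $i'\in I\setminus\{i\}$.

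The vector $z|_{E_i}+c_i$ is still uniform. On the shared positions this follows from the $t$-wise uniformity of $c_i$. Given $c_i$, the private bits of $z$ make the other positions uniform. Induction on $|I|$, together with the independence of the $j_i$, proves the first assertion.

For fixed $z$ and uniform $x$, the number $\operatorname{val}_x(z)$ counts $m$ independent events. Each has probability at most $q|\mathcal C|2^{-k}\le1/(11\rho)$. Thus

$$\mathbb P[\operatorname{val}_x(z)\ge s]\le\binom ms(11\rho)^{-s}\le(2e/11)^s\le2^{-s}.$$

A union bound over $z$ gives $\mathbb P[x\notin\mathcal G]\le2^{-kN}\le2^{-L^2d}$. This suffices, because $\log(4em|\Omega|/d)=O(L)$. □

### 3.3 Semidefinite Inapproximability of the Universal Stable Set Problem

**Theorem 7.** *There are absolute constants $C,\rho_0$ such that, for $\rho_0\le\rho\le n$,*

$$\log\mathrm{sxc}_\rho(\mathrm{COR}(n),Q_n)\ge\frac n\rho\,2^{-C\sqrt{\log\rho\,\log\log\rho}}.$$

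*This remains true if the approximation guarantee is required only for graphs with vertex set $[n]$.*

*Proof.* Rounding $\rho$ up only affects $C$, so assume that $\rho$ is an integer. Let $K$ be given by a $\rho$-approximate formulation of size $r$. Since $\dim K\ge n$, we have $r^2\ge n$. By enlarging $\rho_0$ we may thus assume $r\ge56$.

By (10), there is an absolute constant $C_1$ such that the construction of Section 3.2 satisfies, for every $d\ge2$,

$$mq|\mathcal C|\le d\rho\,2^{C_1\tau},\qquad m2^k\le d\rho^2\,2^{C_1\tau}.\tag{11}$$

Let $u=n/(\rho2^{C_1\tau})$ and $d=\lfloor u\rfloor$. We show that $\log r\ge u/10$, which proves the theorem. This is trivial if $d<2$. Otherwise, fix scopes as in Lemma 6.

For $x\in\mathcal X^m$ we define a conflict graph $G_x$ in the manner of Feige et al. [1996]. Its vertex set is $[m]\times[q]\times\mathcal C$, which does not depend on $x$. The vertex $(i,j,c)$ carries the assignment $x_i^j+c$ to the variables of $E_i$. Two distinct vertices are adjacent if they have the same first coordinate, or if their assignments disagree on a common variable. By (11) there are at most $n$ vertices. Add vertices adjacent to all others until there are exactly $n$, and identify the vertex set with $[n]$ in a fixed way.

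Pairwise consistent partial assignments have a common extension. It follows that $\alpha(G_x)=\max_z\operatorname{val}_x(z)$. For $x\in\mathcal G$, the affine function $\rho s-f_{G_x}$ is therefore nonnegative on $K$.

Let $b_w$ be the incidence vector of $S_w=\{(i,j_i,c_i):i\in[m]\}$, and let $e_x(S_w)$ count the edges of $G_x$ inside $S_w$. For all $x\in\mathcal X^m$, put

$$F_w(x)=\frac{\rho s-f_{G_x}(b_wb_w^\intercal)}{m^2}=\frac{2e_x(S_w)-m/2}{m^2}.$$

Then $|F_w|\le1$. Each potential edge depends on at most two coordinates of $x$, so $F_w$ has degree at most $2\le d$.

Suppose that $x_i^{j_i}=z|_{E_i}+c_i$ for all $i$. Then every vertex of $S_w$ carries a restriction of $z$, and $S_w$ is stable. Hence, for every $w$,

$$(TF_w)(y(w))=-\frac1{2m}.$$

Lemma 5 gives a psd factorization of $(F_w(x))_{x\in\mathcal G,\,w}$ of size $r+1$. By Lemma 6, we can apply Lemma 1 with $\delta=1/(2m)$. Since $m\le n\le r^2$,

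$$2^d\le14m(r+1)^2\le56r^4\le r^5.$$

So $\log r\ge d/5\ge u/10$. □

### 3.4 The Case of a Fixed Graph

Let $\mathrm{STAB}(H)$ be the convex hull of the incidence vectors of the stable sets of $H$.

**Theorem 8.** *There are absolute constants $C,\rho_0$ such that, for $\rho_0\le\rho\le\sqrt n$, some $n$-vertex graph $H$, depending on $\rho$, satisfies*

$$\log\mathrm{sxc}_\rho(\mathrm{STAB}(H),\mathrm{STAB}(H))\ge\frac n{\rho^2}\,2^{-C\sqrt{\log\rho\,\log\log\rho}}.$$

*Proof.* As before, assume that $\rho$ is an integer. Put $u=n/(\rho^22^{C_1\tau})$ and $d=\lfloor u\rfloor$. Every formulation for an $n$-vertex graph has size $r\ge\sqrt n\ge56$. If $d<2$, this already gives $\log r\ge u/10$ for any graph.

Otherwise fix scopes as in Lemma 6. Let $H$ have the vertices $(i,\omega)\in[m]\times\Omega$, where $\omega$ is read as an assignment to $E_i$. Join two vertices if they disagree on a common variable. By (11), we can pad $H$ with isolated vertices to order $n$.

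Give $(i,\omega)$ weight 1 if $\omega\in\bigcup_j(x_i^j+\mathcal C)$, and give all other vertices weight 0. The stable set $\{(i,z|_{E_i}):i\in[m]\}$ has weight $\operatorname{val}_x(z)$. Apart from the padding, every stable set lies in one of these. For $x\in\mathcal G$, the weight is thus at most $\rho s$ throughout $\rho\,\mathrm{STAB}(H)$.

Put $F_w(x)=(\rho s-\operatorname{val}_x(z))/m^2$. This function has degree at most 1, takes values in $[-1,1]$, and satisfies $(TF_w)(y(w))=-1/(2m)$. Lemmas 1, 5 and 6 again give $2^d\le r^5$, and so $\log r\ge u/10$. □

In particular, polynomial size is impossible at ratio $n^{1/2-\varepsilon}$. The exponent $1/2$ is optimal, by the linear programs of Bazzi et al. [2019].

## 4 Beating the Linear Programming Exponent

We now show that a correction factor of the kind appearing in Theorem 7 is unavoidable.

**Theorem 9.** *There is an absolute constant $\rho_0$ such that, for $\rho_0\le\rho\le n$,*

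$$\log\mathrm{sxc}_\rho(\mathrm{COR}(n),Q_n)\le\frac n\rho\,2^{-\sqrt{\log\rho}/5}+9\log^2\rho.$$

We use the relaxation of Lasserre [2001]. In this section $x$ ranges over $\{0,1\}^n$. A *pseudo-expectation of level $\Delta$* is a linear functional $\tilde{\mathbb E}$ on the functions of degree at most $2\Delta$, such that $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}g^2\ge0$ whenever $\deg g\le\Delta$.

For $1\le\Delta\le n$, the matrices $\tilde{\mathbb E}[xx^\intercal]$ form a set $K_\Delta\supseteq\mathrm{COR}(n)$. The moment matrix gives a semidefinite extended formulation of $K_\Delta$ of size

$$\sum_{i\le\Delta}\binom ni\le(en/\Delta)^\Delta.\tag{12}$$

Fix a graph $G$ on $V\subseteq[n]$. Write $u\simeq v$ if $u,v\in V$ are equal or adjacent. Put

$$s=\alpha(G),\qquad\kappa=\frac n{\rho s},\qquad X=\sum_{u\in V}x_u,\qquad R=\sum_{u\simeq v}x_ux_v,$$

where the last sum runs over ordered pairs. On the cube, $f_G(xx^\intercal)=2X-R$. Our goal is

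$$\tilde{\mathbb E}[2X-R]\le\rho s.\tag{13}$$

At level at least 2 we have $0\le\tilde{\mathbb E}x_u\le1$ and $\tilde{\mathbb E}x_ux_v\ge0$. Hence $\tilde{\mathbb E}[2X-R]\le\tilde{\mathbb E}X\le n$, and (13) is trivial if $\kappa\le1$.

We treat large and small $\kappa$ separately. Both arguments use the inequality of Motzkin and Straus [1965]:

$$\sum_{u\simeq v}a_ua_v\ge\frac1s\Big(\sum_{u\in V}a_u\Big)^2\qquad\text{for all }a\in\mathbb R_{\ge0}^V.\tag{14}$$

### 4.1 The Case of a Small Stability Number

The first argument starts from a Pólya-type certificate, as in de Klerk and Pasechnik [2002], and removes its multiplier.

**Lemma 10.** *If $\rho\ge16$ and $\kappa\ge1$, then (13) holds at every level $\Delta\ge10n/(\rho\sqrt\kappa)$.*

*Proof.* Let $h=2s$. For a tuple $(u_1,\dots,u_h)\in V^h$, apply (14) to its vector of multiplicities. At least $h^2/s-h=h$ ordered pairs $a\ne b$ then satisfy $u_a\simeq u_b$. Multiplying by $x_{u_1}\cdots x_{u_h}$ and summing over all tuples shows that $h(h-1)RX^{h-2}-hX^h$ has nonnegative coefficients. Therefore so does

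$$J=X^{2s-2}\Big(R-\frac{X^2}{2s}\Big).$$

Let $b=\lceil2\sqrt\kappa\rceil$. The identity

$$g(n\sin^2\theta)=1-\Big(\frac{\sin b\theta}{b\sin\theta}\Big)^2$$

defines a polynomial $g$ of degree $b-1$. It satisfies $g(0)=0$ and $0\le g\le1$ on $[0,n]$. For $\rho s/2\le\xi\le n$, we have $g(\xi)\ge1-n/(b^2\xi)\ge1/2$. Put

$$W=\sum_{i=2s}^{4s}\binom{4s}ig^i(1-g)^{4s-i}.$$

This is a binomial tail probability, so $0\le W\le1$ on $[0,n]$ and $W\ge1/2$ on $[\rho s/2,n]$. Also $\deg W\le8s\sqrt\kappa$. Since $g(0)=0$, we can write $W(\xi)=\xi^{2s-2}U(\xi)$, where $U$ is a polynomial that is nonnegative on $[0,n]$. Now

$$\rho s-2X+R=(1-W(X))\,R+U(X)\,J+\Big(\rho s-2X+\frac{W(X)X^2}{2s}\Big).\tag{15}$$

The last bracket is a univariate polynomial that is nonnegative on $[0,n]$. For $\xi\le\rho s/2$ this is clear. For $\xi\ge\rho s/2\ge8s$ it follows from $\xi^2/(4s)\ge2\xi$.

By the Markov–Lukács theorem, a univariate polynomial that is nonnegative on $[0,n]$ is a sum of squares multiplied by $1$, $\xi$, $n-\xi$ or $\xi(n-\xi)$, with no term exceeding its degree. On the cube, $X$ and $n-X$ are sums of squares of affine functions. Every monomial equals its own square there, so $R$ and $J$ are sums of squares of monomials.

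Thus (15) expresses $\rho s-2X+R$ on the cube as a sum of squares of polynomials of degree at most

$$\deg W+2\le10s\sqrt\kappa=\frac{10n}{\rho\sqrt\kappa}.$$

This proves (13). □

### 4.2 The Case of a Large Stability Number

The second argument conditions on variables one at a time, as in global correlation rounding [Barak et al., 2011]. Our potential is the sum of the $j$th powers of the marginals. The Schur product theorem turns the negative correlations along edges into a gain that is exponential in $j$.

**Lemma 11.** *Let $\kappa\ge1$, and let $j\ge4$ be an integer with $\kappa^{j-1}\le\sqrt\rho/4$. Then (13) holds at every level*

$$\Delta\ge3+\Big(1+16\Big(\frac23\Big)^j\frac n\rho\Big)\ln\rho.$$

*Proof.* We first analyze one conditioning step for an arbitrary pseudo-expectation of level at least 2. Write

$$p_u=\tilde{\mathbb E}x_u,\qquad\Phi=\sum_{u\in V}p_u^j,\qquad\Psi=\sum_{u\in V}p_u^{j-1},\qquad\eta=\tilde{\mathbb E}R.$$

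If $\Phi=0$, the step does nothing. Otherwise choose $u\in V$ with probability $p_u^{j-1}/\Psi$. With probability $p_u$, pass to the functional $g\mapsto\tilde{\mathbb E}[x_ug]/p_u$. With the remaining probability, pass to $g\mapsto\tilde{\mathbb E}[(1-x_u)g]/(1-p_u)$.

The result is a pseudo-expectation whose level is lower by one. The new values $p'_v$ and $\eta'$ have means $p_v$ and $\eta$. When $p_u=1$, this uses $\tilde{\mathbb E}[(1-x_u)g]=0$ for $\deg g\le2$, which follows from Cauchy–Schwarz.

With $\gamma_0=(3/2)^j/4$ and $a_+=\max(a,0)$, we claim that

$$\mathbb E\,\Phi'-\Phi\ge\frac{\gamma_0}{s\,n^{1/j}}\Big(\Phi-\sqrt{2s\eta}\Big)_+^{1+1/j}.\tag{16}$$

This is clear if $\Phi=0$. Otherwise, restrict all sums below to vertices of positive marginal, and put

$$M_{uv}=\frac{\tilde{\mathbb E}x_ux_v}{p_up_v}-1.$$

This is a rescaled covariance matrix, so $M\succeq0$. After conditioning on $x_u=1$, we have $p'_v=p_v(1+M_{uv})$.

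The quantity $(p'_v)^j-p_v^j-jp_v^{j-1}(p'_v-p_v)$ is nonnegative in every outcome, and its linear term has mean zero. Keeping only the outcomes $x_u=1$ gives

$$\mathbb E\,\Phi'-\Phi\ge\frac1\Psi\sum_{i=2}^j\binom ji\sum_{u,v}p_u^jp_v^j(M_{uv})^i.$$

Every entrywise power of $M$ is psd. Each inner sum is therefore nonnegative, and we may discard the odd $i$. The remaining terms are nonnegative for each pair $(u,v)$. If $M_{uv}\le-1/2$, then

$$\sum_{\substack{i\ge2\\i\text{ even}}}\binom ji(M_{uv})^i\ge\frac{(3/2)^j}2-1\ge\gamma_0.$$

If $M_{uv}>-1/2$, then $p_u^jp_v^j\le p_up_v\le2\tilde{\mathbb E}x_ux_v$. By (14), the pairs $u\simeq v$ with $M_{uv}\le-1/2$ thus have total weight $\sum p_u^jp_v^j\ge\Phi^2/s-2\eta$. Consequently,

$$\mathbb E\,\Phi'-\Phi\ge\frac{\gamma_0}{s\Psi}(\Phi^2-2s\eta)_+\ge\frac{\gamma_0\Phi}{s\Psi}\Big(\Phi-\sqrt{2s\eta}\Big)_+.$$

Hölder's inequality gives $\Phi/\Psi\ge(\Phi/n)^{1/j}$, and (16) follows.

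Now suppose that (13) fails, and let $\mu=\tilde{\mathbb E}X$. Then $\mu>\rho s=n/\kappa$ and $\tilde{\mathbb E}R\le2\mu$. Repeat the conditioning step, and let $\phi_i$ be the expected value of $\Phi$ after $i$ steps. The expected value of $\eta$ stays at most $2\mu$. By (16) and Jensen's inequality,

$$\phi_{i+1}-\phi_i\ge\frac{\gamma_0}{s\,n^{1/j}}\big(\phi_i-2\sqrt{s\mu}\big)_+^{1+1/j}.$$

In particular, $\phi_i\ge\phi_0\ge\mu^j/n^{j-1}$. This implies both

$$\phi_i\ge\frac{\mu}{\kappa^{j-1}}\ge\frac{4\mu}{\sqrt\rho}\ge4\sqrt{s\mu}\qquad\text{and}\qquad\Big(\frac{\phi_i}n\Big)^{1/j}>\frac1\kappa.$$

Hence $\phi_{i+1}\ge(1+\gamma)\phi_i$, where

$$\gamma=\frac{\gamma_0}{4s\kappa}=\Big(\frac32\Big)^j\frac\rho{16n}.$$

We also have $\phi_0>n\kappa^{-j}\ge n/\rho$. The assumed level permits $i=\lceil(1+1/\gamma)\ln\rho\rceil$ steps while staying at level at least 2. Since $\ln(1+\gamma)\ge\gamma/(1+\gamma)$, we get $\phi_i\ge\rho\phi_0>n$. This contradicts $\Phi\le n$. □

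### 4.3 Combining the Two Cases

*Proof of Theorem 9.* Let $L=\log\rho$ be large, and put

$$\Delta=\Big\lceil\frac n\rho\,2^{-\sqrt L/4}+2L\Big\rceil.$$

Consider any graph $G$. If $\kappa\ge2^{\sqrt L}$, then Lemma 10 applies at level $\Delta$.

If $1\le\kappa<2^{\sqrt L}$, take $j=\lfloor\sqrt L/2\rfloor$. Then $j\ge4$ and $\kappa^{j-1}\le2^{L/2-\sqrt L}\le\sqrt\rho/4$. Since $\frac12\log\frac32>\frac14$, we have $16(2/3)^j\ln\rho\le2^{-\sqrt L/4}$ for large $L$. So Lemma 11 applies at level $\Delta$.

Thus (13) holds for every $G$, that is, $K_\Delta\subseteq\rho Q_n$. For large $\rho\le n$ we have $n/\rho^2\le\Delta\le n$. By (12), the logarithm of the size is at most

$$\Delta\log(e\rho^2)\le3L\Delta\le\frac n\rho\,2^{-\sqrt L/5}+9L^2.\qquad□$$

**Corollary 12.** *Every polynomial-size semidefinite extended formulation of the universal stable set problem has ratio at least $n/2^{O(\sqrt{\log n\log\log n})}$. For each fixed $a>2$, the best ratio attainable with size at most $2^{(\log n)^a}$ is*

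$$n\big/2^{(\log n)^{1/2+o(1)}}.$$

*Proof.* Consider a formulation of size at most $2^{(\log n)^a}$ and ratio $\rho\le n$. For large $n$, Theorem 7 applied at $\rho_0$ forces $\rho>\rho_0$. Applied at $\rho$, it gives $n/\rho\le(\log n)^a2^{C\tau(n)}$. This proves both lower bounds.

For the upper bound, take $\rho=n2^{-\sqrt{\log n}/6}$ in Theorem 9. For large $n$, the resulting size is at most $2^{1+9\log^2n}$. □

By contrast, (1) shows that linear formulations of size $2^{(\log n)^a}$ for the pair $(\mathrm{COR}(n),Q_n)$ have ratio $\Omega(n/(\log n)^a)$.

## 5 Open Questions

**Question 13.** *Is the factor $\log\log\rho$ in Theorem 7 necessary? In our proof it comes from the size of a $t$-wise uniform code of length about $\log\rho$.*

**Question 14.** *Can the term $9\log^2\rho$ in Theorem 9 be replaced by $O(\log n)$, possibly with a smaller constant in place of $1/5$? The upper bound in Corollary 12 would then hold with polynomial size.*

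## References

N. Bansal, P. Chalermsook, B. Laekhanukit, D. Nanongkai, and J. Nederlof. New tools and connections for exponential-time approximation. *Algorithmica*, 81, 2019.

B. Barak, P. Raghavendra, and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. In *FOCS*, 2011.

A. Bazzi, S. Fiorini, S. Pokutta, and O. Svensson. No small linear program approximates vertex cover within a factor $2-\varepsilon$. *Math. Oper. Res.*, 44, 2019.

J. Bourgain. Walsh subspaces of $L^p$-product spaces. *Séminaire d'analyse fonctionnelle*, École Polytechnique, 1980.

G. Braun, S. Fiorini, S. Pokutta, and D. Steurer. Approximate extended formulations: first impossibility results. Manuscript, March 2012.

G. Braun, S. Fiorini, S. Pokutta, and D. Steurer. Approximation limits of linear programs (beyond hierarchies). *Math. Oper. Res.*, 40, 2015.

G. Braun and S. Pokutta. Common information and unique disjointness. *Algorithmica*, 76, 2016.

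G. Braun, S. Pokutta, and D. Zink. Affine reductions for LPs and SDPs. *Math. Program.*, 173, 2019.

M. Braverman and A. Moitra. An information complexity approach to extended formulations. In *STOC*, 2013.

J. Briët, D. Dadush, and S. Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. *Math. Program.*, 153, 2015.

R. Y. Chen and J. A. Tropp. Subadditivity of matrix $\varphi$-entropy and concentration of random matrices. *Electron. J. Probab.*, 19, 2014.

E. de Klerk and D. V. Pasechnik. Approximation of the stability number of a graph via copositive programming. *SIAM J. Optim.*, 12, 2002.

U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy. Interactive proofs and the hardness of approximating cliques. *J. ACM*, 43, 1996.

U. Feige and S. Jozeph. Demand queries with preprocessing. In *ICALP*, 2014.

J. Gouveia, P. A. Parrilo, and R. R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.*, 38, 2013.

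P. K. Kothari and A. D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

P. K. Kothari, R. Mori, R. O'Donnell, and D. Witmer. Sum of squares lower bounds for refuting any CSP. In *STOC*, 2017.

J. B. Lasserre. An explicit exact SDP relaxation for nonlinear 0-1 programs. In *IPCO*, 2001.

J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In *STOC*, 2015.

T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.*, 17, 1965.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

OpenAI. Exponential PSD rank of positively shifted matching matrices. Preprint, github.com/openai/math, 2026.

N. Pelleriti and S. Pokutta. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.

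M. Tulsiani. CSP gaps and reductions in the Lasserre hierarchy. In *STOC*, 2009.
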